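\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{{\cal B}}
\newcommand{\cS}{{\cal S}}
\newcommand{\M}{{\cal M}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}

\title{The Moral Closure Is Unavoidable\\ in Sum-Product Network Decompilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Bayesian network} (BN) can be compiled into a \emph{sum-product network} (SPN), and the graph of an SPN can be decompiled into a BN.
For one compiler and one decompiler, Butz, Oliveira and Peharz showed that this round trip returns the \emph{moral closure} of the input, which usually has more edges.
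We ask whether some other round trip does better, and prove that none does.
If an SPN can express every distribution of a BN, then the independencies that it satisfies for all weights are separations in a single triangulation of the moral graph.
Every triangulation is attained.
The SPN may have any size and need not be deterministic or structured, and the conclusion survives a constant error in total variation.
It follows that the moral closure is the least possible output among those keeping the variable order, and that a directed or undirected graphical model is the model of an SPN exactly when it is decomposable.
The triangulation can be found in polynomial time, without knowing the weights or the compiler.
Our proofs rest on a sound and complete separation criterion for arbitrary SPNs.
\end{abstract}

\section{Introduction}

\emph{Bayesian networks} (BNs) display independencies in a graph, whereas \emph{sum-product networks} (SPNs) display a computation.
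Compilation turns the first kind of description into the second \citep{darwiche03}, and decompilation tries to turn it back.
It is natural to ask how much survives the round trip.

\citet{butz20} answered this for one pair of algorithms.
They compile by variable elimination in reverse topological order, and decompile with their algorithm SPN2BN.
The output is the \emph{moral closure} of the input, obtained by joining non-adjacent parents until there are none left.
For example, the BN
\begin{equation}\label{eq:run}
1\to 2\to 5\leftarrow 4\leftarrow 3,
\end{equation}
ordered numerically, comes back with the additional edges $2\to4$ and $2\to3$.
The marginal independence of its two branches is lost.

One might blame the compiler.
Variable elimination produces very special SPNs.
A general SPN can decompose the variables differently in different contexts, mix overlapping components, and be as large as we please.
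Can this freedom preserve a v-structure, or leave a cycle without a chord?

In this paper, we determine exactly what a round trip can preserve.
Of the compiler we ask only that the SPN be able to express every distribution of the source, by a suitable choice of weights.
Of the decompiler we ask only that the independencies it asserts hold for all weights.
The second requirement is forced on any correct decompiler that builds its graph without consulting the weights, as do the methods of \citet{zhao15}, \citet{peharz17} and \citet{butz20}.

Our main result is that a set of independencies can be preserved if and only if all of them are separations in one triangulation of the moral graph (Theorem~\ref{th:main}).
This holds whether the output is directed, is undirected, or has new latent variables, and it holds even if both steps may err by a constant in total variation.
We then show that the moral closure is contained in every output BN that respects the given order (Theorem~\ref{th:closure}).
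For almost all source parameters, this remains true when the SPN is tailored to the one distribution at hand.
Thus, both additional edges in our example are unavoidable for that order.
The argument is constructive: our algorithm SPN2Chordal reads the triangulation from the graph of the SPN, with no assumption on how the SPN was compiled.

Apart from \citet{butz20}, the closest earlier results concern simple chain event graphs, in which every outcome is one path through a decision diagram with free edge probabilities.
\citet{thwaites15} characterize independence in these graphs by cut-vertices.
Our separation criterion (Theorem~\ref{th:sep}) carries their idea over to SPNs, where paths become trees and one outcome may have many trees.
For a fixed variable order, \citet{leonelli22} show that the BNs expressible by these diagrams form a proper subclass of the decomposable ones, and describe the smallest such diagram model containing a given staged tree model.
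Algebraic characterizations of decomposability are given by \citet{geiger06} and \citet{duarte21}.
These results do not treat overlapping mixtures, which are the main obstacle here.
Finally, \citet{zhang25} decompile structured SPNs into latent trees.
Like the other decompilation methods above, theirs is a construction, whereas we bound what all constructions can achieve.

\section{Sum-Product Networks and Graphical Models}

We begin with notation and the standard facts that will be used.

Let $V=\{1,\dots,n\}$ index variables $X_i$, each having a finite domain with at least two values.
A \emph{state} $\x$ assigns values to all variables, and a \emph{context} $\x_C$ assigns values to those in $C\subseteq V$.
A \emph{statement} $A\perp B\mid C$, for disjoint $A,B,C\subseteq V$, asserts that ${\bf X}_A$ and ${\bf X}_B$ are independent given ${\bf X}_C$.
Distributions $P$ and $Q$ are \emph{within $\varepsilon$} if their total variation distance $\sum_{\y}\max\{P(\y)-Q(\y),0\}$ is at most $\varepsilon$.

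For a directed acyclic graph (DAG) $\B$ on $V$, the model $\M(\B)$ consists of all products of conditional probability tables (CPTs) $P(X_i\mid {\bf X}_{Pa(i)})$.
A \emph{v-structure} is a pair of edges $i\to k\leftarrow j$ with $i$ and $j$ non-adjacent.
The \emph{skeleton} of $\B$ forgets directions, and the \emph{moral graph} additionally joins any two vertices with a common child.
For an undirected graph $G$, the model $\M(G)$ consists of the distributions that are products of non-negative functions on cliques.
The statement $A\perp B\mid C$ is a \emph{separation} in $G$ if every path from $A$ to $B$ meets $C$.
A graph is \emph{chordal} if each cycle of length at least four has a chord, and a \emph{triangulation} of $G$ is a chordal supergraph on $V$.

The following facts can be found in \citet[Chapters 2 and 3]{lauritzen96}.
Separations in $G$ hold throughout $\M(G)$.
If $G$ is the moral graph of $\B$, then $\M(\B)\subseteq\M(G)$.
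A graph is chordal if and only if it is the skeleton of a DAG without v-structures; the two then have the same model, which is called \emph{decomposable}.
Lastly, if $\prec$ is a topological order of $\B$, and $i\prec j$ are non-adjacent, then every member of $\M(\B)$ satisfies
\begin{equation}\label{eq:ordered}
i\perp j\mid \{k: k\prec j,\ k\ne i\}.
\end{equation}

\begin{definition}[\citealp{butz20}]
Fix a topological order $\prec$ of $\B$.
The \emph{moral closure} $\B^c$ results from adding the edge $i\to j$ for a v-structure $i\to k\leftarrow j$ with $i\prec j$, for as long as one exists.
\end{definition}

In this paper, an SPN is a graph, and its weights are free parameters.

\begin{definition}
An \emph{SPN} $\cS$ is a rooted DAG of sum nodes, product nodes, and leaves, the leaves being distinct indicators $\lambda_{i=a}$.
The \emph{scope} $sc(v)$ is the set of $i$ having an indicator at or below $v$.
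The root has scope $V$, the children of a sum have equal scopes, and the children of a product have disjoint scopes.
A \emph{weighting} gives each sum node a probability distribution on its children.
The model $\M(\cS)$ is the set of distributions computed by the root under all weightings.
\end{definition}

Duplicate indicators can be merged, and a categorical leaf is a sum of indicators, so the form of the leaves is no restriction.
\citet{butz20} marginalize some source variables and later restore them as latent variables.
We keep all source variables in $V$, with their indicators, so that input and output can be compared directly.

Let every sum node pick one child.
Following the picked edges and all product edges from the root gives an \emph{induced tree} $T$ \citep{zhao16}.
For each $i$, the nodes of $T$ with $i$ in their scope form one path from the root to an indicator of $X_i$.
Hence $T$ is indeed a tree, and it determines a state.
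When the picks are made independently according to a weighting, this state has the distribution computed by the SPN.

If $v\in T$, call the subtree rooted at $v$ the \emph{inner part} of $T$ at $v$, and the remainder the \emph{outer part}.
The next lemma is the familiar rectangle property of decomposable circuits \citep[see][]{bova16}.

\begin{lemma}\label{lem:rect}
Let $v$ be a node of an SPN.
\begin{enumerate}
\item[(i)] If two induced trees contain $v$, then the inner part of either and the outer part of the other form an induced tree.
\item[(ii)] For each weighting, there are functions $f$ and $g$ such that
$\Pr(v\in T,\ {\bf X}=\y)=f(\y_{sc(v)})\,g(\y_{V\setminus sc(v)})$ for all states $\y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ consist of $v$ and its descendants in the SPN.
If $v\in T$, every node of $T\cap D$ shares a variable with $v$, so it is on a common directed path of $T$ with $v$.
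By acyclicity, it belongs to the inner part.
Therefore, the picks outside $D$ determine whether $v\in T$ and, if so, determine the outer part.
The picks in $D$ determine the inner part.
These two groups of picks can be combined freely and are independent.
\end{proof}

We also recall the usual compilation of a decomposable model \citep{darwiche03,dechter07}.

\begin{lemma}\label{lem:compile}
Every decomposable model equals $\M(\cS)$ for some SPN $\cS$.
\end{lemma}
\begin{proof}
Take a DAG without v-structures for the model, and a topological order.
Attach each vertex $k$ that has parents to its last parent $j$.
This defines a forest, and $Pa(k)\subseteq Pa(j)\cup\{j\}$.
For every vertex $j$ and configuration ${\bf u}$ of its parents, create a sum node $s_j[{\bf u}]$ with one child per value $a$ of $X_j$.
That child multiplies $\lambda_{j=a}$ with the nodes $s_k[({\bf u},a)_{Pa(k)}]$ for all $k$ attached to $j$.
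The root multiplies the sum nodes of the parentless vertices.
The scope of $s_j[{\bf u}]$ is the subtree of $j$ in the forest, so this is an SPN.
Its weightings are exactly the choices of CPTs, and it computes their product.
\end{proof}

\section{SPN Decompilation without a Compilation Assumption}

We now say what a round trip must satisfy, and then describe our decompiler.

\begin{definition}
An SPN $\cS$ \emph{covers} a model $\M$ if $\M\subseteq\M(\cS)$.
A statement is \emph{structural} for $\cS$ if it holds throughout $\M(\cS)$.
A directed or undirected graph, possibly with additional latent vertices, is an \emph{I-map of $\cS$} if all statements that it asserts about $V$ are structural.
\end{definition}

A \emph{round trip} passes from a model to an SPN covering it, and from there to an I-map of that SPN.
To recognize structural statements, we look for nodes that a context cannot avoid.

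\begin{definition}
A context $\x_C$ is \emph{feasible} if the state of some induced tree agrees with it.
A node is \emph{forced} by a feasible context if it lies in every such tree.
A node \emph{splits} $i$ and $j$ if its scope contains exactly one of them.
Indices $i,j\notin C$ are \emph{tied} in $\x_C$ if no forced node splits them.
Being tied is an equivalence relation, and its classes are the \emph{blocks} of $\x_C$.
\end{definition}

Theorem~\ref{th:sep} will show that tied variables are exactly those that can be dependent.
One might hope that the resulting dependence graphs are always chordal.
The next two examples show otherwise.

\begin{example}\label{ex:wheel}
Let the four values of $X_5$ name the edges of the cycle $1,2,3,4$.
The root sum has one child per edge $e$.
This child multiplies $\lambda_{5=e}$, a full table on the two ends of $e$, and its own categorical leaves for the other two variables.
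A pair is tied in some context of the other three variables unless it is $\{1,3\}$ or $\{2,4\}$.
These pairs form a wheel, which is not chordal.
\end{example}

With overlapping mixtures, even fixing a single state does not help.

\begin{example}\label{ex:mixture}
Let $\mu_1,\dots,\mu_4$ be categorical leaves for four binary variables.
Let the root be a sum of $\mu_1\mu_2\mu_3\mu_4$ and the four point masses at $1100$, $0110$, $0011$ and $1001$.
When the other two variables are set to $0$, a pair is tied exactly when it is an edge of the chordless cycle $1,2,3,4$.
\end{example}

The remedy is to free the two variables one at a time.

\begin{definition}\label{def:K}
Let $\x$ be a feasible state, and let $F_i$ be the set of nodes forced by $\x_{V\setminus\{i\}}$.
The graph $K(\cS,\x)$ on $V$ joins distinct $i$ and $j$ if no node of $F_i\cap F_j$ splits them.
\end{definition}

\begin{example}
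In Example~\ref{ex:mixture}, take $\x=0000$.
Every $F_i$ contains $\mu_1,\dots,\mu_4$, so $K(\cS,\x)$ has no edges.
\end{example}

Algorithm~\ref{alg} computes this graph in time $O(n|\cS|^2)$, where $|\cS|$ counts nodes and edges.
The output is always chordal, so it can be oriented into a BN without v-structures.

\begin{algorithm}[tb]
\caption{Decompilation into a Chordal Graph}\label{alg}
\begin{algorithmic}[1]
\State {\bf SPN2Chordal}($\cS$, $\x$)
\For{each $i\in V$}
  \State $F_i=\emptyset$
  \State Set $\lambda_{k=a}$ to true if $k=i$ or $a=x_k$, and to false otherwise
  \For{each node $v$}
    \State Evaluate $\cS$ with sums as OR, products as AND, and $v$ held false
    \If{the root is false}
      \State Add $v$ to $F_i$
    \EndIf
  \EndFor
\EndFor
\State Return the graph joining $i\neq j$ when no node of $F_i\cap F_j$ splits them
\end{algorithmic}
\end{algorithm}

\begin{example}
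Apply Lemma~\ref{lem:compile} to the moral closure of \eqref{eq:run}, and fix any $\x$.
The node $s_3[x_2]$ has scope $\{3,4,5\}$ and belongs to $F_1$, $F_3$, $F_4$ and $F_5$.
It removes the pairs $13$, $14$ and $15$.
The node $s_5[x_2,x_4]$ removes $35$.
The six remaining pairs form the skeleton of the moral closure.
\end{example}

\section{Theoretical Foundation}

We first characterize structural independence and analyze Algorithm~\ref{alg}.
We then determine the possible round trips.

\subsection{On Structural Independence}

Part (i) of the next theorem is the soundness of our criterion, and part (ii) is a strong form of completeness.

\begin{theorem}\label{th:sep}
Let $\x_C$ be a feasible context of an SPN $\cS$.
\begin{enumerate}
\item[(i)] If $P\in\M(\cS)$ and $P(\x_C)>0$, the blocks of $\x_C$ are mutually independent under $P(\cdot\mid\x_C)$.
\item[(ii)] If $i\ne j$ are tied in $\x_C$, some $P\in\M(\cS)$ has $P(\x_C)=1$ and makes $(X_i,X_j)$ uniform on two pairs of values that differ in both coordinates.
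\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $v$ be forced.
Then $P(\y)=\Pr(v\in T,\ {\bf X}=\y)$ whenever $\y$ agrees with $\x_C$.
By Lemma~\ref{lem:rect}(ii), the variables inside $sc(v)$ are conditionally independent of those outside.
A distribution that is a product over each of two partitions is a product over their common refinement, as one sees by taking its marginal on each part of the first.
Refining over all forced nodes gives the blocks.

(ii) Replace $\cS$ by the union of the induced trees that agree with $\x_C$.
This is an SPN whose induced trees are exactly those trees.
Its weightings extend to the original SPN, by giving weight zero to the deleted edges of the sum nodes that remain.

For a node $u$ with $i\in sc(u)$, let $\delta_i(u)$ be the last node lying on every directed path from $u$ to an indicator of $X_i$.
It exists, since $u$ lies on all these paths.
If any node $t$ lies on all of them, then $\delta_i(u)=\delta_i(t)$.
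Consequently, if $\delta_i(u)\ne\delta_i(u')$, no single node meets all paths from $\{u,u'\}$ to the indicators of $X_i$.
By Menger's theorem, there are then two node-disjoint paths, from $u$ and from $u'$, to indicators of two different values of $X_i$.
The same applies to $j$.

Call a product node $p$ a \emph{fork} if it has different children $p_i$ and $p_j$ whose scopes contain $i$ and $j$, respectively.
Every induced tree contains a fork $p$, where its paths for $i$ and $j$ part.
It therefore contains $\delta_i(p_i)$, which splits $i$ and $j$.
As $i$ and $j$ are tied, the map $p\mapsto\delta_i(p_i)$ is not constant on forks.
Neither is $p\mapsto\delta_j(p_j)$.
Hence there are forks $p$ and $q$ on which both maps differ.
Indeed, choose two forks on which the first map differs.
If the second map agrees on them, choose a third fork where it takes another value; the first map distinguishes this fork from one of the two.

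We obtain disjoint paths from $p_i$ and $q_i$ to different indicators of $X_i$, and disjoint paths from $p_j$ and $q_j$ to different indicators of $X_j$.
Scopes on the first two paths contain $i$ but not $j$, and those on the other two contain $j$ but not $i$.
Thus, all four paths are disjoint.

Next, choose paths from the root to $p$ and to $q$ that coincide up to a node $s$ and are disjoint afterwards.
Their scopes contain both $i$ and $j$, so they avoid the four earlier paths.
No fork lies below another, so $s\notin\{p,q\}$.
Since $s$ has two children with $i$ in their scope, it is a sum node.
Give these children weight $1/2$ each.
At every other sum node on the chosen paths, give weight $1$ to the next node on the path, and choose all remaining weights arbitrarily.
With probability $1/2$ the induced tree contains $p$ and the two paths below it, and otherwise it contains $q$ and the two paths below it.
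\end{proof}

\begin{corollary}\label{cor:sep}
The statement $A\perp B\mid C$ is structural if and only if no block of a feasible context $\x_C$ meets both $A$ and $B$.
For almost every weighting, the structural statements are the only ones that hold.
\end{corollary}
\begin{proof}
The first claim is immediate from Theorem~\ref{th:sep}.
For the second, we argue as in \citet{meek95}.
Each of the finitely many statements is a system of polynomial equations in the weights.
Unless the system holds for all weightings, it holds on a null set.
\end{proof}

One context can be tested in polynomial time, by the method of Algorithm~\ref{alg}.
Testing all contexts is hard, by the variable-copying device of \citet{fortune78}.

\begin{proposition}\label{prop:hard}
Deciding whether a statement is structural for a given SPN is coNP-complete.
\end{proposition}
\begin{proof}
A feasible context with a tied pair from $A\times B$ certifies a negative answer.
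For hardness, take a 3-CNF formula, and let $C$ index one binary copy of a variable for each of its occurrences.
Let $\cS_0$ multiply, over all clauses, the sum of the satisfying assignments of the copies in that clause.
Let $\cS_1$ multiply, over all original variables, the sum of the two constant assignments of their copies.
Take the sum of $\lambda_{i=0}\lambda_{j=0}\cS_0$ and $\lambda_{i=1}\lambda_{j=1}\cS_1$, with new indices $i$ and $j$.
These indices are tied in $\x_C$ exactly when $\x_C$ is feasible for both $\cS_0$ and $\cS_1$.
So $i\perp j\mid C$ is structural exactly when the formula is unsatisfiable.
\end{proof}

\subsection{On SPN Decompilation}

Despite Proposition~\ref{prop:hard}, the graph $K(\cS,\x)$ constrains all structural statements at once.
Given a state $\x$, choose any alternative values $x_i'\ne x_i$.
Write $\x^i$ for $\x$ with coordinate $i$ changed to $x_i'$, and $\x^{ij}$ for $\x$ with both $i$ and $j$ changed.

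\begin{theorem}\label{th:chordal}
Let $\x$ be a feasible state of an SPN $\cS$, and let $K=K(\cS,\x)$.
\begin{enumerate}
\item[(i)] $K$ is chordal.
\item[(ii)] The ends of a path of $K$ that avoids $C$ are tied in $\x_C$. In particular, every structural statement is a separation in $K$.
\item[(iii)] If $i\ne j$ are non-adjacent in $K$, then every $P\in\M(\cS)$ satisfies
\begin{equation}\label{eq:sign}
P(\x)\,P(\x^{ij})\ \ge\ P(\x^i)\,P(\x^j).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix an induced tree $T$ with state $\x$, and let $\ell_i$ be its indicator for $X_i$.
Every node of every $F_i$ is forced by $\x$, and so lies in $T$.
For a non-root node $v$ of $T$, let $e_v$ be the edge joining it to its parent.
Then $v$ splits $i$ and $j$ exactly when $e_v$ is on the undirected path from $\ell_i$ to $\ell_j$.

We claim that if $v\in F_i$ and $u\in F_j$, and $e_v$ precedes $e_u$ on this path, then $u\in F_i$.
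To see this, let $T'$ be any induced tree agreeing with $\x$ outside $i$.
It contains $v$.
Cut both $T$ and $T'$ at $v$, and call a part \emph{near} if it holds the indicator for $X_i$ and \emph{far} otherwise.
By Lemma~\ref{lem:rect}(i), the near part of $T$ and the far part of $T'$ form an induced tree.
Its state is $\x$, so it contains $u$.
But $u$ is not in the near part of $T$, because $e_u$ comes after $e_v$.
Hence $u\in T'$, which proves the claim.

Let $U_i$ be the component containing $\ell_i$ when the edges $e_v$ with $v\in F_i$ are deleted from $T$.
If some $v\in F_i\cap F_j$ splits $i$ and $j$, then $U_i$ and $U_j$ lie on opposite sides of $e_v$ and are disjoint.
Conversely, suppose that they are disjoint.
The path from $\ell_i$ to $\ell_j$ leaves $U_i$ by an edge $e_v$ with $v\in F_i$, and enters $U_j$ by an edge $e_u$ with $u\in F_j$.
Either $u=v$ or $e_v$ precedes $e_u$.
In both cases $u\in F_i\cap F_j$, and $u$ splits $i$ and $j$.

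Thus, $i$ and $j$ are adjacent in $K$ exactly when $U_i$ and $U_j$ share a node.
Intersection graphs of subtrees of a tree are chordal \citep{gavril74}.

(ii) Let $ij$ be an edge of $K$ with $i,j\notin C$.
A node forced by $\x_C$ belongs to $F_i\cap F_j$, so it does not split $i$ and $j$.
Hence $i$ and $j$ are tied in $\x_C$.
The first assertion follows by transitivity, and the second by Corollary~\ref{cor:sep}.

(iii) Let $v\in F_i\cap F_j$ split $i$ and $j$, and put $h(\y)=\Pr(v\in T,\ {\bf X}=\y)$, where $T$ is now the random induced tree.
Lemma~\ref{lem:rect}(ii) gives $h(\x)h(\x^{ij})=h(\x^i)h(\x^j)$.
Since $v\in F_i\cap F_j$, we have $P=h$ at $\x$, $\x^i$ and $\x^j$.
Finally, $P(\x^{ij})\ge h(\x^{ij})$.
\end{proof}

Inequality \eqref{eq:sign} can be strict, as in Example~\ref{ex:mixture}.
Mixtures can therefore create dependence across a missing edge of $K$, but only with one sign.
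The opposite sign is that of \emph{explaining away} \citep{wellman93}.
A BN can produce it on every edge of its moral graph, and this is what we exploit next.

\subsection{Compilation and Decompilation}

We allow both steps of the round trip to be inexact.
An SPN $\cS$ covers $\M$ \emph{within $\varepsilon$} if each member of $\M$ is within $\varepsilon$ of a member of $\M(\cS)$.
A statement is structural \emph{within $\varepsilon$} if each member of $\M(\cS)$ is within $\varepsilon$ of a distribution satisfying it.
We can now state the main result.

\begin{theorem}\label{th:main}
Let $\M$ be the model of an undirected graph $G$, or of a DAG with moral graph $G$.
For any set $J$ of statements, the following are equivalent.
\begin{enumerate}
\item[(a)] Some SPN covers $\M$ and has every statement of $J$ structural.
\item[(b)] Some SPN covers $\M$ within $1/5$ and has every statement of $J$ structural within $2/5$.
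\item[(c)] Some triangulation of $G$ has every statement of $J$ as a separation.
\end{enumerate}
Moreover, if $\cS$ is as in (b), then $K(\cS,\x)$ is such a triangulation for every state $\x$.
\end{theorem}
\begin{proof}
Clearly (a) implies (b).
If $K$ is as in (c), Lemma~\ref{lem:compile} gives an SPN with model $\M(K)\supseteq\M(G)\supseteq\M$, and (a) follows.

Now let $\cS$ be as in (b), and fix $\x$.
The point mass at $\x$ belongs to $\M$, so $\x$ is feasible.
By Theorem~\ref{th:chordal}(i), $K=K(\cS,\x)$ is chordal.

We show that $K$ contains each edge $ij$ of $G$.
There is a $P\in\M$ with
\begin{equation}\label{eq:witness}
P(\x)=P(\x^{ij})=0,\qquad P(\x^i)\ge\tfrac14,\qquad P(\x^j)\ge\tfrac14.
\end{equation}
If $i$ and $j$ are adjacent in the graph defining $\M$, take $P$ uniform on $\{\x^i,\x^j\}$.
Otherwise they have a common child $k$.
In that case, let $X_i$ and $X_j$ be independent and uniform on $\{x_i,x_i'\}$ and $\{x_j,x_j'\}$.
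Let $X_k=x_k$ if exactly one of them takes its alternative value, and $X_k=x_k'$ if not.
Fix all other variables at their values in $\x$.

Choose $Q\in\M(\cS)$ within $1/5$ of $P$.
Then $Q(\x)+Q(\x^{ij})\le1/5$.
Also $Q(\x^i)\ge\frac14-s$ and $Q(\x^j)\ge\frac14-t$ for some $s,t\ge0$ with $s+t\le1/5$.
Hence
\[
Q(\x^i)Q(\x^j)\ \ge\ \frac1{16}-\frac{s+t}4\ \ge\ \frac1{80}\ >\ \frac1{100}\ \ge\ Q(\x)Q(\x^{ij}).
\]
By Theorem~\ref{th:chordal}(iii), $ij$ is an edge of $K$.

Finally, suppose that a statement $A\perp B\mid C$ of $J$ is not a separation in $K$.
By Theorem~\ref{th:chordal}(ii), some $i\in A$ and $j\in B$ are tied in $\x_C$.
By Theorem~\ref{th:sep}(ii), a member of $\M(\cS)$ gives $\x_C$ probability one and makes $(X_i,X_j)$ uniform on $\{(a,b),(a',b')\}$, where $a\ne a'$ and $b\ne b'$.
Let $R$ be any distribution within $2/5$ of it, and write $r(y,z)=R(X_i=y,X_j=z,\x_C)$.
The same calculation gives
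\[
r(a,b)\,r(a',b')\ \ge\ \frac14-\frac15\ =\ \frac1{20}\ >\ \frac1{25}\ \ge\ r(a,b')\,r(a',b).
\]
So every such $R$ violates $A\perp B\mid C$, contradicting (b).
\end{proof}

Theorem~\ref{th:main} has two immediate consequences.
The first says that SPN2Chordal recovers a graph that is valid for the source and is contained in every correct decompilation of the SPN.

\begin{corollary}\label{cor:decomp}
Let $\cS$ cover a model $\M$ as in Theorem~\ref{th:main}, and let $\x$ be any state.
Then $\M\subseteq\M(K(\cS,\x))$, and no I-map of $\cS$ asserts $i\perp j\mid C$ for an edge $ij$ of $K(\cS,\x)$ and a set $C\subseteq V$.
In particular, $i$ and $j$ are adjacent in every I-map on $V$.
If $\M(\cS)=\M(H)$ for a chordal graph $H$, then $K(\cS,\x)=H$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} with $J$ the set of all structural statements.
In a directed or undirected graph on $V$, every non-adjacent pair is asserted to be independent given some subset of $V$.
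For the last claim, take $\M=\M(H)$, and note that $H$ is an I-map of $\cS$.
\end{proof}

The second consequence is that a graphical model is either matched exactly by an SPN or missed by a constant.

\begin{corollary}\label{cor:exact}
The model $\M$ of a DAG equals the model of some SPN if and only if the DAG has no v-structure.
The model $\M$ of an undirected graph does so if and only if the graph is chordal.
In all other cases, for every SPN $\cS$, either a member of $\M$ is not within $1/5$ of any member of $\M(\cS)$, or a member of $\M(\cS)$ is not within $2/5$ of any member of $\M$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:compile} gives the positive cases.
Suppose that neither alternative holds for some $\cS$.
Then Theorem~\ref{th:main}(b) holds with $J$ the set of all statements valid throughout $\M$.
Let $K$ be the resulting triangulation.
For a DAG, the two parents in a v-structure would be adjacent in $K$ although \eqref{eq:ordered} belongs to $J$, so there is no v-structure.
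For an undirected graph $G$, each non-adjacent pair gives a statement $i\perp j\mid V\setminus\{i,j\}$ in $J$.
Hence $K=G$, and $G$ is chordal.
\end{proof}

\citet{butz20} proved that their round trip is idempotent.
By Corollary~\ref{cor:exact}, a round trip can return its input only if that input is decomposable.
Therefore, \emph{every} idempotent round trip has only decomposable outputs.

We now turn to the moral closure.
Let $\B$ have moral graph $G$, and let $\prec$ be any order of $V$.
Define the DAG $\B^{\prec}$ to have an edge $i\to j$ when $i\prec j$ and $G$ has a path from $i$ to $j$ whose interior vertices all come after $j$.
The following is a form of the path lemma of \citet{rose76}.

\begin{lemma}\label{lem:path}
The DAG $\B^{\prec}$ has no v-structure, and its skeleton contains $G$.
If $\prec$ is a topological order of $\B$, then $\B^{\prec}=\B^c$.
\end{lemma}
\begin{proof}
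Edges of $G$ are paths without interior vertices.
If $i\to k$ and $j\to k$ are in $\B^\prec$ with $i\prec j$, their two paths combine into a walk from $i$ to $j$ whose interior comes after $j$.
So $i\to j$ is in $\B^\prec$ as well.

Let $\prec$ be topological.
Then $\B^\prec$ contains $\B$ and, by induction, every edge added in forming $\B^c$.
Conversely, let $i\to j$ be in $\B^\prec$.
The skeleton of $\B^c$ contains $G$, so it has a shortest path from $i$ to $j$ with interior after $j$.
If the interior were non-empty, its $\prec$-last vertex would have both of its neighbors on the path as parents.
These are adjacent in $\B^c$, which gives a shorter path.
Hence $i\to j$ is in $\B^c$.
\end{proof}

Condition (c) of our last theorem lets the compiler inspect the CPTs and build an SPN for that one distribution.

\begin{theorem}\label{th:closure}
Let $\B$ and $\B'$ be DAGs on $V$, and let $\prec$ be a topological order of $\B'$.
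The following are equivalent.
\begin{enumerate}
\item[(a)] Some SPN $\cS$ has $\M(\B)\subseteq\M(\cS)\subseteq\M(\B')$.
\item[(b)] Some SPN $\cS$ covers $\M(\B)$ within $1/5$, and each member of $\M(\cS)$ is within $2/5$ of a member of $\M(\B')$.
\item[(c)] For a non-null set of choices of CPTs for $\B$, the resulting distribution $P$ has an SPN $\cS_P$ with $P\in\M(\cS_P)\subseteq\M(\B')$.
\item[(d)] $\B'$ contains every edge of $\B^{\prec}$.
\end{enumerate}
In particular, among the DAGs respecting a given topological order of $\B$, the possible outputs of a round trip are exactly those containing the moral closure $\B^c$.
\end{theorem}
\begin{proof}
Assume (d).
By Lemma~\ref{lem:path}, $\M(\B^\prec)$ is decomposable and $\M(\B)\subseteq\M(\B^\prec)\subseteq\M(\B')$.
Lemma~\ref{lem:compile} gives (a), which implies (b) and (c).

Now suppose that an edge $i\to j$ of $\B^\prec$ is missing from $\B'$.
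Put $C=\{k:k\prec j,\ k\ne i\}$.
By \eqref{eq:ordered}, $i\perp j\mid C$ holds throughout $\M(\B')$.
However, $G$ has a path from $i$ to $j$ avoiding $C$, so this statement is not a separation in any triangulation of $G$.
Theorem~\ref{th:main} rules out (b).

To rule out (c), fix $\x$.
For each edge $kl$ of $G$, the expression $P(\x)P(\x^{kl})-P(\x^k)P(\x^l)$ is a polynomial in the CPT entries.
By \eqref{eq:witness}, it does not vanish for all CPTs.
Outside a null set, all these polynomials are non-zero and $P(\x)>0$.
Take such a $P$, and any SPN $\cS$ with $P\in\M(\cS)$.
By Theorem~\ref{th:sep}(i), the two ends of any edge of $G$ avoiding $C$ lie in the same block of $\x_C$.
Following the path, we find that $i$ and $j$ are tied in $\x_C$.
Theorem~\ref{th:sep}(ii) then gives a member of $\M(\cS)$ violating $i\perp j\mid C$, so $\M(\cS)\not\subseteq\M(\B')$.

The final assertion follows from Lemma~\ref{lem:path}.
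\end{proof}

A single distribution can also force the triangulation of Theorem~\ref{th:main}, whatever the form of the output.

\begin{example}\label{ex:single}
Fix $\B$ and $\x$.
Let each $X_k$ take the value $x_k$ with probability $2/3$ if exactly one of its parents differs from $\x$, and with probability $1/3$ otherwise.
Spread the remaining mass uniformly.
In the ratio $P(\x)P(\x^{ij})/(P(\x^i)P(\x^j))$, each CPT involving both $i$ and $j$ contributes a factor $1/4$, and every other CPT contributes $1$.
Thus, $P$ violates \eqref{eq:sign} on every edge of the moral graph, and so do all distributions near $P$.
If an SPN $\cS$ expresses even one of them, Theorem~\ref{th:chordal} shows that $K(\cS,\x)$ is a triangulation of the moral graph in which all structural statements are separations.
\end{example}

\section{Conclusion}

We have characterized the independencies that can pass through the graph of an SPN.
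A round trip can preserve a set of them exactly when one triangulation of the moral graph does, and SPN2Chordal finds such a triangulation in any compiled SPN.
The moral closure obtained by \citet{butz20} is therefore optimal for its variable order.
Larger circuits, mixtures, context-dependent decompositions and moderate approximation do not improve on it.

These results concern SPNs with free weights.
A BN with v-structures can of course be encoded by making weights at different sum nodes equal, and our theorems show that some such constraint on the weights is necessary.
One question remains open.
For outputs that are DAGs on $V$, Theorem~\ref{th:closure} applies to almost every individual source distribution.
For undirected or latent-variable outputs, we have proved the corresponding statement for the whole model and for an open set of individual distributions (Example~\ref{ex:single}), but not for almost all of them.

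\end{document}
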